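# Smooth Sets of Valid States for Predictive State Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The valid state vectors of a predictive state representation (PSR) form a convex set. We ask which smooth convex sets arise in this way. Ellipsoids do, and we determine exactly when they are the only ones. For minimal parameters of size three, we prove that a set of valid states with an infinitely differentiable, positively curved boundary is an ellipse, regardless of the numbers of actions and observations. For every size of four or more, we construct a PSR whose set of valid states has a real-analytic, positively curved boundary and is not an ellipsoid. We also show that the size-three result fails for boundaries with only three continuous derivatives.

---

A predictive state representation (PSR) (Littman, Sutton, & Singh 2001) summarizes the history of a dynamical system by a vector from which every prediction is computed linearly. Only some vectors give predictions that are probabilities. Wolfe (2010) identified the constraints on these *valid* state vectors, proved that they define a convex set, and proposed projecting onto that set when a model's state drifts out of it.

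The belief states of a POMDP form a simplex, but the valid states of a PSR can have a curved boundary. Rotations, as in the probability clock of Jaeger (2000), produce ellipses. Fanizza, Lumbreras, & Winter (2024) obtained the cross-sections of the exponential and power cones. Apart from the ellipse, none of these has a boundary that is smooth and positively curved everywhere. This raises the question of whether finitely many matrices can produce any such shape other than an ellipsoid.

Results in geometry suggest that they cannot. A positively curved $C^2$ body with a non-compact group of projective symmetries is an ellipsoid (Socié-Méthou 2002, in the tradition of Benzécri 1960). Twice continuously differentiable self-affine plane curves are segments or parabolic arcs (Bandt & Kravchenko 2011), and compact algebraic surfaces contain no non-trivial self-affine sets (Feng & Käenmäki 2018). However, those results concern maps that preserve the boundary or the set under study. A PSR matrix need only send valid states to multiples of valid states. It may be singular, and it may keep only an irregular part of the boundary on the boundary.

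This work shows that the answer depends on the size of the model. At size three the ellipse is the only smooth, positively curved shape (Theorem 6). At every larger size there are others (Theorem 10). In contrast to the results above, two or even three derivatives are not enough for rigidity (Theorem 12). We know of no earlier version of these three results.

## 1 Background

We use the notation of Wolfe (2010). There are finitely many actions $a$ and observations $o$. Parameters of *size* $n$ consist of an initial state $s_\phi\in\mathbb R^n$, vectors $m_{ao}\in\mathbb R^n$, and real $n\times n$ matrices $M_{ao}$. For a sequence $a_1o_1\ldots a_ko_k$, viewed as a test $t$ or as a history $h$, put

$$m_t=M_{a_1o_1}\cdots M_{a_{k-1}o_{k-1}}m_{a_ko_k},\qquad u_h^\top=s_\phi^\top M_{a_1o_1}\cdots M_{a_ko_k}.$$

The parameters are *valid* if the predictions $p(t|\phi)=s_\phi^\top m_t$ obey the axioms of probability. They are *minimal* if the $m_t$ and the $u_h$ each span $\mathbb R^n$. Every model has equivalent minimal parameters (Wolfe 2010, Theorem 7).

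**Valid states:** For valid minimal parameters, $u_h^\top\sum_o m_{ao}=p(h|\phi)$ for all $h$ and $a$. Since the $u_h$ span, $e=\sum_o m_{ao}$ is independent of $a$, and $m_{ao}=M_{ao}e$. We write $e(s)=s^\top e$. The set of valid state vectors is then

$$\{s:\ e(s)=1,\ \ s^\top m_t\ge0\ \text{ for all } t\}.\tag{1}$$

If all $s^\top m_t$ are non-negative, then each is at most $e(s)$. Since the $m_t$ span, the set (1) is compact, and every such $s\ne0$ is a positive multiple of a valid state. This applies to the non-zero $u_h$, so the set has dimension $n-1$.

**Convex bodies:** A *body* is a compact convex subset of $\mathbb R^d$ with non-empty interior. A *state body* is a body that is affinely isomorphic to the set (1) for some valid minimal parameters, necessarily of size $d+1$. The cone over a body $\Omega$ is

$$\mathcal C(\Omega)=\{r(1,x):r\ge0,\ x\in\Omega\}.$$

A body with $C^2$ boundary is *positively curved* if its Gauss curvature is positive everywhere.

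If $0$ is interior to a body $K$, its *polar* is $K^\circ=\{y:y\cdot x\le1\text{ for all }x\in K\}$. The polar of a positively curved body with $C^k$ boundary ($2\le k\le\infty$) or analytic boundary is again such a body (see Schneider 2014, Section 2.5). Polarity is an involution that preserves the class of ellipsoids and the class of semialgebraic bodies.

## 2 Constructing State Bodies

This section removes the normalization constraints from the problem. The devices it uses, rank-one reset matrices and orbits that are dense among the extreme points, appear in the examples of Fanizza, Lumbreras, & Winter (2024). The connection between validity and invariant cones goes back to Heller (1965).

**Lemma 1.** *A body $\Omega\subset\mathbb R^d$ is a state body if and only if there are a finitely generated monoid $S$ of linear maps of $\mathbb R^{d+1}$ and a finite set $L$ of linear functionals such that*

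$$\mathcal C(\Omega)=\{s:\ \ell(Gs)\ge0\ \text{ for all }\ell\in L,\ G\in S\}.\tag{2}$$

*In that case, one action suffices.*

*Proof.* For "only if," let $S$ be generated by the $M_{ao}^\top$ and let $L=\{e\}$.

For "if," write $\mathcal C=\mathcal C(\Omega)$ and let $e$ be the first coordinate. Choose a basis $b_0,\ldots,b_d$ of $\mathbb R^{d+1}$ inside $\{1\}\times\Omega$. Let $G_1,\ldots,G_k$ list the generators of $S$, the maps $s\mapsto\ell(s)b_0$ for $\ell\in L$, and the maps $s\mapsto e(s)b_j$. By Equation 2, all of them send $\mathcal C$ into itself. For small $\delta>0$, the functional $e_0=e-\delta\sum_i e\circ G_i$ is non-negative on $\mathcal C$.

With one action $a$ and observations $0,\ldots,k$, define

$$M_{a0}^\top s=e_0(s)b_0,\qquad M_{ai}^\top=\delta G_i,\qquad m_{ao}=M_{ao}e,\qquad s_\phi=b_0.$$

Then $\sum_o m_{ao}=e$, and every $m_t$ is non-negative on $\mathcal C$. A positive multiple of each $\ell\circ G$ occurs among the $m_t$. Thus the parameters are valid and their set of valid states is $\{1\}\times\Omega$. The $m_t$ span because $\mathcal C$ contains no line, and the $u_h$ span because they include each $\delta b_j$. □

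A *self-map* of a body $K$ is a map $K\to K$ induced by a linear map that sends $\mathcal C(K)\setminus\{0\}$ into itself. This includes all affine maps of $K$ into $K$, singular or not. We call $K$ *generated* if there are finitely many self-maps and finitely many *seed* points in $K$ such that the closure of the orbit of the seeds contains $\partial K$.

**Lemma 2.** *If $K$ is generated and $0$ is interior to $K$, then $K^\circ$ is a state body.*

*Proof.* Identify $(r,y)$ with the functional $(w,x)\mapsto rw-y\cdot x$. Then $\mathcal C(K^\circ)$ is the cone of functionals that are non-negative on $\{1\}\times K$. A functional belongs to it exactly when it is non-negative on the orbit of the seeds. This is Equation 2, with $S$ generated by the adjoints of the linear maps and $L$ the evaluations at the seeds. □

For example, a ball of dimension at least two is generated by one boundary point and one irrational rotation in each coordinate plane. So every ellipsoid is a state body.

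## 3 Rigidity at Size Three

The proof compares two counts. Section 3.1 shows that a smooth oval other than an ellipse has many boundary points that only finitely many products of the model's matrices keep on the boundary. Section 3.2 shows that the non-negativity constraints cannot create such a boundary.

### 3.1 Contacts Between a Curve and Its Images

We use the following classical facts (Ovsienko & Tabachnikov 2005, Section 1.4). Let $\gamma(\tau)$ be a regular $C^\infty$ plane curve without inflection points. There is a unique multiple $X(\tau)$ of $(1,\gamma(\tau))$ with $\det(X,X',X'')=1$, and it satisfies an equation

$$X'''+kX'+\left(\tfrac12k'+\rho\right)X=0.$$

The cubic differential $\rho\,d\tau^3$ is independent of the parameterization and invariant under projective transformations. It vanishes identically if and only if $\gamma$ lies on a conic.

Where $\rho\ne0$, the *projective arc length* $d\sigma=\rho^{1/3}d\tau$ gives a parameter in which $\rho\equiv1$. In this parameter, write $\kappa$ for the coefficient $k$, and write $E\in SL_3(\mathbb R)$ for the matrix with columns $X,X',X''$. At a point, these quantities depend on only finitely many derivatives of the curve. A projective transformation $g$, represented in $SL_3(\mathbb R)$, preserves $d\sigma$ and $\kappa$ and replaces $E$ by $gE$.

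Throughout this subsection, $\Omega$ is a positively curved planar body with $C^\infty$ boundary that is not an ellipse. The set $U\subseteq\partial\Omega$ where $\rho\ne0$ is then open and non-empty. We write $|\cdot|$ for the measure given by projective arc length. Since $\rho$ is bounded on the closed curve, $|U|<\infty$.

**Lemma 3.** *There is an arc $J\subseteq U$ on which $\kappa$ is strictly monotone.*

*Proof.* Otherwise $d\kappa/d\sigma\equiv0$, so on a component $I$ of $U$ we have

$$X'''+\kappa X'+X=0$$

with $\kappa$ constant. The solution extends to all real $\sigma$ and defines an analytic projective curve, without inflection points, on which $\rho\equiv1$.

Suppose that $I$ has an endpoint $x\notin U$. Since $|I|<\infty$, the analytic curve reaches $x$ at a finite value of $\sigma$. It agrees with $\partial\Omega$ on one side of $x$, so the two curves agree to infinite order at $x$. Then $x\in U$, a contradiction.

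The remaining case is $I=\partial\Omega$. Then $X$ is periodic, and its three coordinates span the solutions of the differential equation. But $\mu^3+\kappa\mu+1$ has a non-zero real root $\mu$, and the solution $\exp(\mu\sigma)$ is not periodic. □

**Lemma 4.** *Let $\mathcal G$ be a countable set of projective transformations. There are uncountably many $x\in\partial\Omega$ such that $gx\in\partial\Omega$ for only finitely many $g\in\mathcal G$.*

*Proof.* Take $J$ from Lemma 3. Let $Y_g$ be the closed set $\{x\in\partial\Omega:gx\in\partial\Omega\}$, and let $J_g$ be the set of points of $J$ that are accumulation points of $Y_g$.

For $x\in J_g$, the smooth curves $g(\partial\Omega)$ and $\partial\Omega$ have common points accumulating at $gx$. They therefore agree there to infinite order, which gives

$$gx\in U,\qquad \kappa(gx)=\kappa(x),\qquad E(gx)=gE(x).\tag{3}$$

The projective arc length densities of the two curves also agree at $gx$, so $|g(J_g)|=|J_g|$.

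The sets $g(J_g)$ are pairwise disjoint. To see this, suppose that $gx=g'x'$ with $x\in J_g$ and $x'\in J_{g'}$. Equation 3 gives $\kappa(x)=\kappa(x')$, so $x=x'$. It then gives $gE(x)=g'E(x)$, so $g=g'$. Hence

$$\sum_{g\in\mathcal G}|J_g|\le|U|<\infty.$$

By the Borel–Cantelli lemma, almost every $x\in J$ lies in only finitely many $J_g$. Each $Y_g$ has only countably many isolated points, so almost every $x\in J$ also lies in only finitely many $Y_g$. □

### 3.2 Boundary Points of a State Body

Now let $\Omega$ be a state body. Choose coordinates in which the set of valid states is $\{1\}\times\Omega$. Put $\mathcal C=\mathcal C(\Omega)$, and let $S$ be the monoid generated by the matrices $G_i=M_{ao}^\top$. We say that $G\in S$ is *tight* at $x\in\partial\Omega$ if $(1,x)$ is not interior to the preimage $G^{-1}\mathcal C$. An invertible $G$ is tight at $x$ exactly when the corresponding projective transformation sends $x$ into $\partial\Omega$.

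**Lemma 5.** *At each $x\in\partial\Omega$, either some singular element of $S$ is tight, or there are infinitely many tight elements, counted up to positive multiples.*

*Proof.* Suppose not. Let $N$ be a finite set of representatives of the tight elements, all of them invertible. For $G\in N$, the vector $G(1,x)$ is a non-zero element of $\mathcal C$, so $e$ is positive on it. Therefore $(1,x)$ has a neighborhood $W$ such that, for all $G\in N$ and all generators $G_i$:

- $e(Gs)>0$ for every $s\in W$;
- if $G_iG$ is not tight, then $G_iGW\subseteq\mathcal C$.

Consider any product $P=G_{i_k}\cdots G_{i_1}$. If $P$ is tight, then $e(Ps)>0$ on $W$. Otherwise, take the least $j$ for which $G_{i_j}\cdots G_{i_1}$ is not tight. The identity is tight, so $j\ge1$. By the second property this partial product sends $W$ into $\mathcal C$, and hence so does $P$.

Thus every $s\in W$ satisfies all of the non-negativity constraints. This means $W\subseteq\mathcal C$, contrary to $x\in\partial\Omega$. □

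**Theorem 6.** *A positively curved planar body with $C^\infty$ boundary is a state body if and only if it is an ellipse.*

*Proof.* Section 2 showed that ellipses are state bodies. Suppose that $\Omega$ is a state body with the stated regularity and is not an ellipse.

If $G\in S$ is singular, then $\mathcal C\cap\operatorname{im}G$ is a closed convex cone of dimension at most two, so it is polyhedral. Thus $G^{-1}\mathcal C$ is an intersection of finitely many half-spaces, each containing $\mathcal C$. By strict convexity, each bounding plane contains at most one point of $\{1\}\times\Omega$. So $G$ is tight at only finitely many points. Since $S$ is countable, only countably many boundary points have a tight singular element.

Apply Lemma 4 to the projective transformations defined by the invertible elements of $S$. Two such elements define the same transformation only if they are positive multiples of each other, because both preserve $\mathcal C$. We obtain a boundary point at which both alternatives of Lemma 5 fail, a contradiction. □

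For example, no minimal PSR has $\{x^4+y^4+x^2+y^2\le1\}$ as its set of valid states.

## 4 Smooth State Bodies of Larger Size

We now construct a generated solid of revolution. Rotations move a boundary point around its circle of latitude, so the difficulty is to move between latitudes without leaving the boundary. We choose the solid so that two of its oblique shadows are affine copies of oblique plane sections. Projecting onto a shadow and placing it in the matching section is then a self-map that keeps a whole curve on the boundary.

### 4.1 The Solid

In this section $t$ denotes a real parameter. For small $\varepsilon$, define

$$\begin{aligned}
z(t)&=t+10\varepsilon t^2,\\
q(t)&=t+7\varepsilon t^2-9\varepsilon,\\
f(t)&=(1-t^2)(1+18\varepsilon t+70\varepsilon^2t^2-110\varepsilon^2).
\end{aligned}$$

These polynomials satisfy

$$f(\pm1)=0,\qquad f'=-2qz',\tag{4}$$

since both sides of the second identity equal $18\varepsilon+(360\varepsilon^2-2)t-54\varepsilon t^2-280\varepsilon^2t^3$. For $d\ge3$, let

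$$K_d=\{(\mathbf x,z(t))\in\mathbb R^{d-1}\times\mathbb R:\ -1\le t\le1,\ \|\mathbf x\|^2\le f(t)\}.$$

We call the set of boundary points at height $z(t)$ the *latitude* $t$. When $\varepsilon=0$, $K_d$ is the unit ball.

**Lemma 7.** *For small $\varepsilon\ne0$, $K_d$ is a positively curved semialgebraic body with analytic boundary. It has $0$ in its interior and is not an ellipsoid.*

*Proof.* For small $\varepsilon$, both $z'$ and $q'$ are positive on $[-2,2]$. So $F=f\circ z^{-1}$ is analytic on $z([-2,2])$. Equation 4 gives $F'(z(t))=-2q(t)$ and

$$F''(z(t))=-2\,\frac{1+14\varepsilon t}{1+20\varepsilon t}<0.$$

Within this range of heights, $K_d$ is the set where the analytic function $\|\mathbf x\|^2-F$ is non-positive. That function has a positive definite Hessian and is negative at $0$. This proves convexity and the claims about the boundary and the origin. The defining formula shows that $K_d$ is semialgebraic. For an ellipsoid of revolution $F''$ would be constant, and here it is not. □

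### 4.2 Shadows That Are Also Sections

Fix a pole $\eta\in\{-1,1\}$. Given numbers $\alpha,\lambda,u$, define

$$\zeta=z+\alpha q,\qquad \psi=f-\alpha q^2,\qquad T(t)=\eta+\lambda(t-u),$$

and let $I=\{t\in[-1,1]:\psi(t)\ge0\}$. The functions $\zeta$ and $\psi$ will describe the outline of a shadow, and $T$ will be the change of latitude. Equation 4 implies $\psi'=-2q\zeta'$.

**Lemma 8.** *For all sufficiently small $\varepsilon$, there are $\alpha>0$, $\lambda\in(0.8,0.9)$, $u$, $\mu$, $\nu$, and $c>0$ such that*

$$z\circ T=\mu\zeta+\nu,\qquad f\circ T=\lambda^3\psi+c\,(\zeta-\zeta(u))^2.\tag{5}$$

*Moreover, $I$ is an interval contained in $[-0.9,0.9]$, and $T(I)$ is a subinterval of $[-1,1]$ that contains $\eta$ and has length greater than $1$.*

*Proof.* We first solve three equations for $(\alpha,\lambda,u)$:

$$\psi(u)=0,\qquad f'(\eta)=\lambda^2\psi'(u),\qquad (10+7\alpha)z'(\eta)=10\lambda\zeta'(u).\tag{6}$$

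At $\varepsilon=0$, with $w=1+\alpha$, they become

$$wu^2=1,\qquad \lambda^2wu=\eta,\qquad 3+7w=10\lambda w.$$

The first two give $u=\eta\lambda^2$ and $w=\lambda^{-4}$, and their Jacobian with respect to $(w,u)$ is $-\lambda^2wu^2\ne0$. The third then reads

$$0=3\lambda^4-10\lambda+7=(\lambda-1)(3\lambda^3+3\lambda^2+3\lambda-7).$$

The cubic factor has positive derivative, is negative at $0.8$, and is positive at $0.9$. So there is a simple root $\lambda_0\in(0.8,0.9)$, at which the full system has a non-singular Jacobian. By the implicit function theorem, Equation 6 has a solution for small $\varepsilon$, tending to $(\lambda_0^{-4}-1,\ \lambda_0,\ \eta\lambda_0^2)$.

Put $\mu=10\lambda^2/(10+7\alpha)$. The affine functions $(z\circ T)'$ and $\mu\zeta'$ both have slope $20\varepsilon\lambda^2$. They agree at $u$ by the third part of Equation 6. This proves the first identity in Equation 5.

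For the second identity, let $H=f\circ T-\lambda^3\psi$. Then

$$H'=2\zeta'B,\qquad\text{where }B=\lambda^3q-\mu\,(q\circ T).$$

For polynomials $P,Q$ of degree at most two, the bracket $[P,Q]=P'Q''-P''Q'$ is a constant, and $[P\circ T,Q\circ T]=\lambda^3[P,Q]$. Hence

$$[\zeta,B]=\lambda^3[z,q]-[z\circ T,q\circ T]=0.$$

So $B'/\zeta'$ is constant, $B$ is an affine function of $\zeta$, and $H$ is a polynomial of degree at most two in $\zeta$.

The first two parts of Equation 6 say that $H(u)=H'(u)=0$. Since $\zeta'(u)\ne0$, we get $H=c(\zeta-\zeta(u))^2$. The sign of $c$ is that of $H''(u)$, which tends to $2(\lambda_0^{-1}-\lambda_0^2)>0$ as $\varepsilon\to0$.

Finally, the polynomial $\psi$ tends to $1-\lambda_0^{-4}t^2$. Thus $I$ is an interval tending to $[-\lambda_0^2,\lambda_0^2]$, and its endpoint on the side of $\eta$ is $u$. So $T(I)$ starts at $\eta$ and extends toward $-\eta$. Its length tends to $2\lambda_0^3\in(1.024,1.458)$. □

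**Lemma 9.** *With the constants of Lemma 8, there is an affine self-map $A$ of $K_d$ that, for each $t\in I$, sends some point of latitude $t$ to a point of latitude $T(t)$.*

*Proof.* First let $d=3$. Write $v=x_3+\sqrt\alpha\,x_1$ and define

$$A(x_1,x_2,x_3)=\left(\sqrt c\,(v-\zeta(u)),\ \ \lambda^{3/2}x_2,\ \ \mu v+\nu\right).$$

This map factors through the projection $\pi(x)=(x_2,v)$, whose kernel is spanned by $(1,0,-\sqrt\alpha)$.

Every boundary point of $\pi(K_3)$ is the image of a point of $\partial K_3$ whose normal is orthogonal to that kernel. The normal at a point of latitude $t$ is $(x_1,x_2,q(t))$. The points in question therefore form the curve

$$\Gamma=\left\{\left(\sqrt\alpha\,q(t),\ \pm\sqrt{\psi(t)},\ z(t)\right):t\in I\right\}.$$

On $\Gamma$ we have $v=\zeta(t)$. By Equation 5, the image of such a point under $A$ has height $z(T(t))$ and squared distance $f(T(t))$ from the axis. Since $T(t)\in[-1,1]$, it is a boundary point of latitude $T(t)$.

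Because $\pi(K_3)$ is the convex hull of $\pi(\Gamma)$, the set $A(K_3)$ is the convex hull of $A(\Gamma)$. It therefore lies in $K_3$.

For $d>3$, project $K_d$ onto $K_3$ by dropping all but two coordinates of $\mathbf x$, apply $A$, and pad the result with zeros. □

### 4.3 Reaching Every Latitude

Write $A_\eta,T_\eta,I_\eta$ for the objects belonging to the pole $\eta$. Each $T_\eta$ is a contraction, but it can be used only on $I_\eta$. The following proof handles this by starting from enough seeds.

**Theorem 10.** *For every $n\ge4$, there are valid minimal parameters of size $n$, with one action, whose set of valid states is semialgebraic and positively curved, has real-analytic boundary, and is not an ellipsoid.*

*Proof.* Let $d=n-1$ and fix a small $\varepsilon\ne0$. By Lemmas 1, 2, and 7 and the properties of polars, it suffices to show that $K_d$ is generated.

Let $D=[-0.9,0.9]$. By Lemma 8, the intervals $T_{-1}(I_{-1})$ and $T_1(I_1)$ cover $[-1,1]$, and their interiors cover $D$. By compactness, there is $r>0$ such that every point of $D$ has the form

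$$T_\eta(t)\quad\text{with}\quad[t-r,t+r]\subseteq I_\eta\subseteq D.\tag{7}$$

Choose a finite subset of $D$ that comes within $r$ of every point of $D$, and take one seed at each of those latitudes. As self-maps, take $A_{-1}$, $A_1$, and a rotation through an irrational multiple of $\pi$ in each coordinate plane of $\mathbb R^{d-1}$.

Let $Y$ be the closure of the orbit of the seeds. Products of the rotations are dense in $SO(d-1)$, so $Y$ contains every latitude that it meets. Let $\Theta\subseteq[-1,1]$ be the closed set of these latitudes. By Lemma 9,

$$T_\eta(\Theta\cap I_\eta)\subseteq\Theta.\tag{8}$$

Let $\Delta$ be the largest distance from a point of $D$ to $\Theta$. The choice of seeds gives $\Delta\le r$. Write any point of $D$ as $T_\eta(t)$, as in Equation 7. Some $t'\in\Theta$ is within $\Delta$ of $t$, and this $t'$ lies in $I_\eta$. Then $T_\eta(t')\in\Theta$ is within $0.9\Delta$ of $T_\eta(t)$. Hence $\Delta\le0.9\Delta$, so $\Delta=0$.

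Thus $\Theta$ contains $D$, and with it both intervals $I_\eta$. Equation 8 now gives $\Theta=[-1,1]$, so $\partial K_d\subseteq Y$. □

The same threshold holds for the states that a model actually visits. Define the *reachable body* of valid minimal parameters to be the closed convex hull of the states $u_h/e(u_h)$, over histories of positive probability.

**Corollary 11.** *At size three, every positively curved reachable body with $C^\infty$ boundary is an ellipse. At each size $n\ge4$, the body $K_{n-1}$ occurs as a reachable body.*

*Proof.* The dual of the cone over the reachable body is $\{m:u_h^\top m\ge0\text{ for all }h\}$. It has the form of Equation 2, with $S$ generated by the $M_{ao}$ and $L=\{s_\phi^\top\}$. So the polar of the reachable body about an interior point is a state body, and Theorem 6 applies to it.

For the second claim, apply the construction in Lemma 1 to $\mathcal C(K_{n-1})$. Use the self-maps from Theorem 10 as generators, add the seeds to the list of $b_j$, and let $L$ be a basis of functionals that are non-negative on the cone. The parameters are valid and minimal. Their reachable states lie in $K_{n-1}$ and include the orbit of the seeds. □

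## 5 Summary and Future Work

A smooth, positively curved set of valid PSR states must be an ellipse at size three, and need not be an ellipsoid at any larger size. In the plane, the finite projective length of the boundary limits how often products of matrices can return a typical boundary point to the boundary. In higher dimensions, a singular matrix can carry the outline of a shadow onto a plane section, and rotations spread that curve over the surface.

Three questions remain. Theorem 12 shows that Theorem 6 fails for $C^3$ boundaries, and we do not know whether it holds for $C^4$ boundaries. We also do not know whether its curvature hypothesis can be dropped. Finally, Theorem 10 and Corollary 11 use different models. It would be interesting to find a model of size four whose valid and reachable bodies are the same smooth non-ellipsoid.

## Appendix

This appendix shows that three derivatives do not suffice in Theorem 6.

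**Theorem 12.** *There is a positively curved planar state body with $C^3$ boundary that is not an ellipse.*

*Proof.* By Lemma 2 and the properties of polars, it suffices to find a generated body $K$ of this kind.

*The boundary.* Let $Q_0=x^2+y^2-1$ and $\theta_j=j\pi/3$. For small $c\in\mathbb R^6$, define $Q_1,\ldots,Q_6$ recursively. Let $P_j$ be the point of the ellipse $Q_{j-1}=0$ at polar angle $\theta_j$. Let $\ell_j$ be the affine function that vanishes on the tangent line there and has $\ell_j(0)=1$. Set

$$Q_j=Q_{j-1}+c_j\ell_j^2.$$

Consecutive ellipses agree through third derivatives at $P_j$.

In terms of $3\times3$ matrices, tangency means $\ell_j^\top Q_{j-1}^{-1}\ell_j=0$, so $\det Q_j=\det Q_{j-1}$. Hence $c\mapsto Q_6$ takes values in the five-dimensional manifold of symmetric matrices with determinant $-1$. Its derivative at $0$ is $c\mapsto\sum_jc_j\ell_j^2$. On the unit circle this equals

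$$\sum_jc_j\beta(\theta-\theta_j),\qquad \beta(\theta)=(1-\cos\theta)^2=\tfrac32-2\cos\theta+\tfrac12\cos2\theta.$$

Comparing Fourier coefficients shows that this function vanishes only when $c$ is a multiple of $c^*=(1,-1,1,-1,1,-1)$. So the derivative has rank five, with kernel spanned by $c^*$. The implicit function theorem gives solutions $c=\delta c^*+O(\delta^2)$ of $Q_6=Q_0$.

Fix a small $\delta>0$. Let $K$ be bounded by the arcs of $Q_j=0$ over $\theta_j\le\theta\le\theta_{j+1}$, for $j=0,\ldots,5$. It is a positively curved body with $C^3$ boundary, and it shares the arc $I$ over $[\theta_0,\theta_1]$ with the unit circle.

The rest of $\partial K$ lies strictly inside the circle. To see this, evaluate $Q_j$ on the circle over $[\theta_j,\theta_{j+1}]$:

- For $j=1$ and $j=5$, the values are $c_1\ell_1^2$ and $-c_6\ell_6^2$. They are positive except at the endpoints of $I$.
- For $j=2,3$, the value is at least $\delta[\beta(\theta-\theta_1)-\beta(\theta-\theta_2)]+O(\delta^2)$.
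- For $j=4$, the value is $\delta[\beta(\theta_6-\theta)-\beta(\theta_5-\theta)]+O(\delta^2)$.

Both brackets are positive on the relevant closed intervals, since $\beta$ is strictly increasing on $[0,\pi]$. In particular, $K$ is not an ellipse.

*The self-maps.* Choose a projective chart in which the unit circle is $y=x^2$, the arc $I$ lies over $-1\le x\le0$, and $P_1$ is the origin. The line at infinity is tangent to the circle outside $I$, so $K$ is bounded in this chart. Just to the right of the origin, $\partial K$ has the equation $y=x^2+a'y^2$ with $a'>0$. By the strict containment above and compactness, there is $a>0$ with

$$K\subseteq\{y\ge x^2+a\max(x,0)^4\}.$$

Now take any $P\in\partial K$ and either side of $P$. Choose a second projective chart centered at $P$, in which the boundary on that side is locally $y=x^2$, $x\le0$. Near $P$, the body is the region above a graph $y=\varphi(x)$, where $\varphi(x)\le x^2+b\max(x,0)^4$ for some $b$.

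Consider the map $(x,y)\mapsto(\lambda x,\lambda^2y)$ from the first chart to the second. The image of $K$ shrinks to the origin as $\lambda\to0^+$, and it lies in

$$\{y\ge x^2+a\lambda^{-2}\max(x,0)^4\}.$$

For small $\lambda$, this map is therefore a self-map of $K$. It contracts $I$ onto an arbitrarily short boundary arc that ends at $P$ on the chosen side.

By compactness, finitely many of these maps have images of $I$ that lie in $I$ and cover it. (At the endpoints of $I$, use only the inward side.) Since they are contractions, the orbit of any point of $I$ is dense in $I$. Finitely many more have images of $I$ that cover $\partial K$. Thus $K$ is generated. □
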